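# The Limits of Entropic Regularization in GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic regularization is credited with removing the curse of dimensionality from Wasserstein GANs. For sub-Gaussian data in $\mathbb R^d$ and a star-shaped set of $L$-Lipschitz generators, the generalization error with $n$ samples is known to be $O(n^{-1/2})$, with a constant that grows faster than $L^{5d/2}$. This leaves open how much of the gain comes from the regularizer and how much from the constraint on the generators. In this paper, we determine the worst-case error under these hypotheses, jointly in $n$, $L$ and the regularization strength, up to a factor that depends only on $d\ge5$. We show that the optimal power of $L$ is $d/4-1$. When $L$ is unrestricted and the regularization is fixed, the curse of dimensionality returns, and the exact rate is $n^{-4/(d+4)}(\ln n)^{d/(d+4)}$. The lower bound holds for every rule that selects a generator from the set, and the empirical solution attains it, for both the entropic loss and the Sinkhorn divergence. We also give a fixed one-parameter family of smooth generators that is learned at a dimension-dependent rate. Finally, for the entropic loss, we show that allowing the generator's output to be clipped restores the parametric rate without any Lipschitz assumption.

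## 1. Introduction

A Wasserstein GAN fits a generator by minimizing a transport cost between the generated distribution and the data. With the squared 2-Wasserstein distance, the generalization error can be as large as $n^{-2/d}$, even for linear generators and Gaussian data (Feizi et al., 2017). A common remedy is to add an entropic penalty, or to use its debiased version, the Sinkhorn divergence (Genevay et al., 2018). For a fixed pair of bounded or sub-Gaussian distributions, these losses can be estimated at rate $n^{-1/2}$ (Genevay et al., 2019; Mena and Niles-Weed, 2019).

Reshetova, Bai, Wu and Özgür (2021) carried this rate over to the learned generator. For sub-Gaussian data and latent variables of unit scale, regularization $\lambda\le1$, and a star-shaped set of $L$-Lipschitz generators with $L\geq 1$, their bound has order
$$\lambda n^{-1/2}(L^2/\lambda)^{\lceil 5d/4\rceil+3}.\tag{1}$$
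They interpret it as an implicit constraint that regularization places on the discriminator. Related guarantees appear in Luise et al. (2020) for smooth generators and in Reshetova et al. (2023) for privatized data. One of their lemmas suggests that $L$ might be dispensable: on any star-shaped set, the optimal entropic generator has second moment no larger than that of the data.

Later work has sharpened the estimation of a single transport cost (Groppe and Hundrieser, 2023; Stromme, 2023). The strongest such result is due to Leung, Okada and Wong (2026). For two distributions on the unit cube, they obtain the rate $\min\{n^{-2/d},\lambda^{1-d/4}n^{-1/2}\}$, with a lower bound that matches up to logarithms. Rescaled to a generator whose range has diameter $L$, this rate becomes $L\min\{n^{-2/d},(L/\lambda)^{d/4-1}n^{-1/2}\}$, which diverges with $L$. These results concern the value of the loss at one generator, and do not determine how well a generator can be chosen.

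In this paper, we find the sharp form of (1). It has a third regime, which lies between the parametric and the unregularized rates and does not depend on $L$. The following heuristic explains it. A generator with bounded second moment can place mass $R^{-2}$ at distance $R$. On this mass the effective regularization is $\lambda/R$, so the discriminator resolves about $(R/\lambda)^{d/2}$ cells, while only $n/R^2$ samples are available to fill them. For fixed $\lambda$ the two counts agree at $R\approx n^{2/(d+4)}$, and the mass involved is $n^{-4/(d+4)}$. We turn this into a lower bound for learning. We then prove a deviation bound that is uniform over all distributions with bounded second moment, which shows that no star-shaped set is worse.

## 2. Preliminaries

In this section, we define the two GANs and the rate that governs them. Throughout, $d\ge5$, and $0<\lambda\le1$ except in Theorem 2. Positive constants $c,C$ depend only on $d$ unless stated otherwise. We write $\mathbb B_t$ for the centered closed ball of radius $t$, $\nu f=\int f\,d\nu$, and
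$$\|Z\|_{\psi_2}=\inf\{s>0:\mathbb E\,e^{\|Z\|^2/s^2}\le2\}.$$

### 2.1 Entropic and Sinkhorn W2GANs

For distributions $\mu,\nu$ with finite second moments, let
$$W^2_{2,\lambda}(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\mathbb E_\pi\|Z-Y\|^2+\lambda I_\pi(Z;Y),$$
$$S_\lambda(\mu,\nu)=W^2_{2,\lambda}(\mu,\nu)-\tfrac12W^2_{2,\lambda}(\mu,\mu)-\tfrac12W^2_{2,\lambda}(\nu,\nu),$$
where $\Pi$ is the set of couplings and $I$ is mutual information. We let $D$ denote either loss. Setting
$$T(\mu,\nu)=\sup_{\pi\in\Pi(\mu,\nu)}2\mathbb E_\pi\langle Z,Y\rangle-\lambda I_\pi(Z;Y),$$
we have
$$D(\mu,\nu)=\Omega(\mu)+\Omega(\nu)-T(\mu,\nu).\tag{2}$$
Here $\Omega(\mu)=\mathbb E\|Z\|^2$ for the entropic loss, and $\Omega(\mu)=T(\mu,\mu)/2$ for the Sinkhorn divergence. We sometimes write a random vector in place of its law.

Cauchy–Schwarz and the independent coupling give $|T(Z,Y)|\le2\|Z\|_{L^2}\|Y\|_{L^2}$. For jointly distributed $Z,Z'$,
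$$|T(Z,Y)-T(Z',Y)|\le2\min\{\|Z-Z'\|_{L^2}\|Y\|_{L^2},\ \|Z-Z'\|_{L^1}\|Y\|_{L^\infty}\}.\tag{3}$$
To see this, extend a coupling of $Z$ and $Y$ to a Markov chain $Z'-Z-Y$ and use data processing, as in Eckstein and Nutz (2022). We also need the following form of duality.

**Proposition 1** (see Nutz, 2021, Section 4). *For compactly supported $\mu,\nu$,*
$$T(\mu,\nu)=\min_{\phi\text{ bounded}}\ \mu\phi+\nu\phi^\lambda,\qquad \phi^\lambda(y)=\lambda\ln\int e^{(2\langle z,y\rangle-\phi(z))/\lambda}d\mu(z).$$
*For a minimizer $\phi$, the optimal coupling has density $e^{(2\langle z,y\rangle-\phi(z)-\phi^\lambda(y))/\lambda}$ with respect to $\mu\otimes\nu$.*

In particular, $T$ is concave in $\nu$.

### 2.2 Generalization Error

Let $X\in\mathbb R^r$ be the latent variable, and let $\mathcal G$ be a set of maps into $\mathbb R^d$ with $\mathbb E\|G(X)\|^2<\infty$. The set is *star-shaped* if $\alpha G\in\mathcal G$ whenever $G\in\mathcal G$ and $\alpha\in[0,1]$. Let $Q_n$ be the empirical distribution of $n$ independent samples from $P_Y$.

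The population solution $G^*$ minimizes $D(G(X),P_Y)$ over $\mathcal G$, and the empirical solution $G_n$ minimizes $D(G(X),Q_n)$. As in Reshetova et al. (2021), we take these minimizers to exist, with $G_n$ measurable. The generalization error is
$$\mathcal E(G)=D(G(X),P_Y)-D(G^*(X),P_Y).$$

For $1\le L<\infty$, we call a problem *$L$-admissible* if $\|Y\|_{\psi_2}\le1$, $\|X\|_{\psi_2}\le1$, and $\mathcal G$ is a star-shaped set of $L$-Lipschitz maps. Up to scaling, these are the hypotheses behind (1). For $L=\infty$ we require only that $\|Y\|_{\psi_2}\le1$ and that $\mathcal G$ is star-shaped.

With $m=n\lambda^{d/2}$, define
$$\rho(n,\lambda,L)=\lambda\min\left\{\frac1{m^{2/d}},\ \ \frac{(\ln(e+m))^{d/(d+4)}}{m^{4/(d+4)}},\ \ \frac{L^{d/4-1}(\ln(eL))^{d/4-1/2}}{m^{1/2}}\right\}.\tag{4}$$
The first term contributes $n^{-2/d}$, and the last is absent when $L=\infty$.

In the proofs, $\rho$ arises from layers of probability $w\in(0,1]$. Put $\ell(w)=\ln(e/w)$ and
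$$R_Y(w)=\sqrt{\ell(w)},\qquad R_Z(w)=\min\{w^{-1/2},LR_Y(w)\},\qquad M(w)=R_Y(w)R_Z(w),$$
$$x(w)=\frac{(M(w)/\lambda)^{d/2}}{nw},\qquad \varepsilon(w)=\lambda w\min\{x(w)^{2/d},x(w)^{1/2}\}.$$
The radii $R_Y$ and $R_Z$ describe how far out the data and the generator can place mass $w$, and $x(w)$ is the number of cells per sample in that layer. The function $w\ell(w)$ increases to $1$, so $M\ge\ell\ge1$.

**Lemma 1.** *We have $n^{-1/2}\le\sum_{j\ge0}\varepsilon(2^{-j})\le C\rho$. Moreover, some $w\in[1/n,1]$ satisfies $R_Z(w)=w^{-1/2}$ and $\varepsilon(w)\ge c\rho$.*

**Proof.** The first inequality follows from $\varepsilon(1)\ge n^{-1/2}$. Let $w_L$ solve $w\ell(w)=L^{-2}$, with $w_\infty=0$. For finite $L$ we have $\ell(w_L)\asymp\ln(eL)$. Now
$$wx^{2/d}\le a(w):=m^{-2/d}w^{1/2-2/d}\ell^{1/2},\qquad wx^{1/2}\le b(w):=m^{-1/2}w^{1/2-d/8}\ell^{d/8},$$
with equality for $w\ge w_L$. For $w\le w_L$ we have $wx^{1/2}=m^{-1/2}w^{1/2}(L\ell)^{d/4}$.

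Since $d>4$, the power of $w$ is negative in $b$ and positive in the other two expressions. Dyadic sums are therefore controlled by their endpoints. Summing $a$ gives $Cm^{-2/d}$. Summing $wx^{1/2}$ gives $Cb(w_L)$, which has the order of the third term in (4).

If $m\le1$, then $\rho=\lambda m^{-2/d}=\varepsilon(1)$ and we are done. If $m>1$, let $w_*$ solve $w^{1+d/4}=\ell(w)^{d/4}/m$. Then $w_*\ge1/n$ and $a(w_*)=b(w_*)=w_*$. Also $\ell(w_*)\asymp\ln(e+m)$, so $w_*$ has the order of the second term in (4). Summing $b$ above $w_*$ and $a$ below it gives $Cw_*$. Finally, $w=\max\{w_*,w_L\}$ has $x(w)\le1$, so $\varepsilon(w)=\lambda b(w)\ge c\rho$. ∎

## 3. Lower Bounds on the Generalization Error

In this section, we show how far (1) can be improved. A *learning rule* is any possibly randomized map from the sample to $\mathcal G$.

**Theorem 1.** *Fix either loss, $n\ge1$, $\lambda\in(0,1]$ and $L\in[1,\infty]$. There are a latent variable $X\in\mathbb R^d$, a set $\mathcal G$ and a finite family of data distributions, each forming an $L$-admissible problem, such that every learning rule $\hat G$ satisfies*
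$$\max_{P_Y}\ \mathbb E\,\mathcal E(\hat G)\ge c\,\rho(n,\lambda,L).$$
*For $L=\infty$, one can instead take $X$ to be standard Gaussian in any dimension, and $\mathcal G$ to consist of ReLU networks with one hidden layer.*

Thus, at fixed $\lambda$, no bound that is independent of $L$ can beat $n^{-4/(d+4)}(\ln n)^{d/(d+4)}$. Section 4 proves the matching upper bound.

The set in Theorem 1 is large and depends on $n$. Neither feature is needed for the empirical solution to converge slowly, as the next example shows.

**Theorem 2.** *Let $X\sim\mathcal N(0,I_d)$, and let $Y$ be uniform on the sphere of radius $\sqrt d$. For $p>2$, put $G_0(x)=c_0\,x\,e^{\|x\|^2/(2p)}$, with $c_0>0$ chosen so that $\mathbb E\|G_0(X)\|^2=d$. Let $\mathcal G=\{gG_0:g\ge0\}$, and let $\mathcal E_{n,\lambda}$ be the generalization error of the empirical entropic W2GAN with parameter $\lambda$. Then, for every $n$ and every sample,*
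$$\int_1^2\mathcal E_{n,\lambda}\,d\lambda\ge c_{d,p}\,n^{-4p/(d-1)}.$$

Here the data are bounded, the generators are real-analytic, and only a scale factor is learned. The rate is nevertheless slower than $n^{-1/2}$ when $d\ge18$ and $p$ is close to $2$. We do not claim that this exponent is sharp.

### 3.1 Proofs of Theorems 1 and 2

The first proof uses Assouad's method (Tsybakov, 2009). We perturb the weights on pairs of nearby points, as Leung et al. (2026) do for cost estimation. The entropic coupling leaks mass between pairs. We cancel the effect of this leakage on the unperturbed data by translating the generators, and control the rest by concavity. This avoids any logarithmic loss.

**Proof of Theorem 1.** Take $w$ from Lemma 1, and evaluate $R_Y,R_Z,M$ at $w$. Let $K\ge576d$ be a constant depending on $d$, to be chosen below. Fix orthonormal vectors $v,v'$.

First suppose that $M<K\lambda$, so that $\rho\le Cn^{-1/2}$. Take $X=0$ and the constant generators $\alpha(v+\sigma v')/8$, with $\alpha\in[0,1]$ and $\sigma=\pm1$. Let $Y=(v+\xi v')/2$, where the random sign $\xi$ has mean $\theta\gamma$, with $\theta=\pm1$ and $\gamma=1/(4\sqrt n)$. Up to a term that does not depend on the generator, both losses equal
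$$\alpha^2/32-\alpha(1+\sigma\theta\gamma)/8.$$
Choosing $\sigma\ne\theta$ therefore costs at least $\gamma/4$. By Pinsker's inequality the two sample distributions are within $1/2$ in total variation, which proves the claim. From now on, assume $M\ge K\lambda$.

*Step 1: the construction.* Put
$$k=\left\lfloor\min\{(nw)^{1/d},(M/(K\lambda))^{1/2}\}\right\rfloor\ge1,\qquad \mathcal A=\{k+1,\dots,2k\}^d,\qquad N=k^d.$$
Let $B$ equal $0$ with probability $1-w$, and otherwise be uniform on $\mathcal A\cup(-\mathcal A)$. For $a\in\mathcal A$ choose $e_a\perp a$ with $\|e_a\|=1/8$, and set $e_{-a}=-e_a$ and $e_0=0$. Extend sign vectors $\sigma,\theta\in\{\pm1\}^{\mathcal A}$ evenly to $-\mathcal A$, with value $1$ at $0$. Let
$$\zeta=\frac{R_Z}{24k\sqrt d},\qquad \eta=\frac{R_Y}{24k\sqrt d},\qquad \Delta=\zeta\eta=\frac M{576dk^2}\ge\frac{K\lambda}{576d}.$$
For $\gamma\in[-1,1]$, let $\xi$ be a random sign with $\mathbb E[\xi\mid B]=\gamma\theta_B$, and define
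$$Z_\sigma=\zeta(B+\sigma_Be_B),\qquad Y_{\theta,\gamma}=\eta(B+\xi e_B).$$
Both vectors are symmetric, hence centered. Their norms are at most $R_Z/8$ and $R_Y/8$ respectively, so both have $L^2$ norm at most $1/8$.

*Step 2: the transport cost.* The coupling that uses the same $B$ in both vectors has mutual information $H(B)$, the entropy of $B$. Hence
$$T(Z_\sigma,Y_{\theta,\gamma})=2\Delta\mathbb E\|B\|^2-\lambda H(B)+\frac{\gamma w\Delta}{32N}\sum_{a\in\mathcal A}\sigma_a\theta_a+\chi_{\sigma,\theta}(\gamma),\tag{5}$$
where the remainder $\chi_{\sigma,\theta}$ is nonnegative.

To bound it, apply Proposition 1 with
$$\phi\big(\zeta(b+\sigma_be_b)\big)=\Delta\|b+\sigma_be_b\|^2+\lambda\ln P(B=b)$$
for $b$ in the support of $B$. For $b\ne b'$ and any choice of signs,
$$\|(b\pm e_b)-(b'\pm e_{b'})\|^2\ge\tfrac9{16}\|b-b'\|^2,$$
while for $b=b'$ the left side is at most $1/16$. Factoring the term $b=B$ out of $\phi^\lambda$ gives
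$$\chi_{\sigma,\theta}(\gamma)\le\lambda\,\mathbb E\sum_{b\ne B}e^{-\Delta\|b-B\|^2/(2\lambda)}.$$
On the event $B\ne0$, which has probability $w$, the sum is at most $C$ because $\Delta\ge\lambda$. On $B=0$ it is at most
$$2(M/\lambda)^{d/2}e^{-M/(1152\lambda)}\le C(\lambda/M)^2\le Cw,$$
where we used $M\ge R_Z=w^{-1/2}$. Thus $0\le\chi_{\sigma,\theta}\le C_0\lambda w$, with $C_0$ independent of $K$.

The law of $Y_{\theta,\gamma}$ is affine in $\gamma$, so $\chi_{\sigma,\theta}$ is concave on $[-1,1]$. Together with its range, this implies
$$|\chi_{\sigma,\theta}(\gamma)-\chi_{\sigma,\theta}(0)|\le C_0|\gamma|\lambda w.\tag{6}$$

*Step 3: the generators.* The law of $Y_{\theta,0}$ does not depend on $\theta$, and $\Omega(Z_\sigma)-T(Z_\sigma,Y_{\theta,0})$ lies in $[-2/64,1/64]$. We can therefore choose $\tau_\sigma\in[1/8,1/4]$ such that
$$(1/2-\tau_\sigma)^2+\Omega(Z_\sigma)-T(Z_\sigma,Y_{\theta,0})=5/64.\tag{7}$$
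Set $\gamma=\frac14\sqrt{N/(nw)}\le\frac14$, and let $P_\theta$ be the law of $v/2+Y_{\theta,\gamma}$. Define
$$X=2\eta B,\qquad G_\sigma(X)=\tau_\sigma v+Z_\sigma,\qquad \mathcal G=\{\alpha G_\sigma:\alpha\in[0,1],\ \sigma\in\{\pm1\}^{\mathcal A}\}.$$

We check admissibility. On the support of $X$, the map $G_\sigma$ has Lipschitz constant at most $\zeta/\eta\le L$, and Kirszbraun's theorem extends it to $\mathbb R^d$. A vector that vanishes with probability $1-w$ and is bounded by $tR_Y$ has $\psi_2$ norm at most $2t$, because $1-w+w(e/w)^{1/4}\le2$. So $\|X\|_{\psi_2}\le1$, and the data have $\psi_2$ norm at most $1/(2\sqrt{\ln2})+1/4<1$.

Separating the means in (2) gives
$$D(\alpha G_\sigma(X),P_\theta)=(1/2-\alpha\tau_\sigma)^2+\Omega(\alpha Z_\sigma)-T(\alpha Z_\sigma,Y_{\theta,\gamma})+\Omega(Y_{\theta,\gamma}).$$
When the scale drops from $1$ to $\alpha$, the first term grows by at least $2(1-\alpha)\tau_\sigma(1/2-\tau_\sigma)\ge6(1-\alpha)/64$. Each of the next two terms changes by at most $2(1-\alpha)/64$, directly or by (3). Hence $\alpha=1$ is optimal on every segment.

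Comparing $G_\sigma$ with $G_\theta$ through (5)–(7), we find that under $P_\theta$,
$$\mathcal E(\alpha G_\sigma)\ge\gamma w\left(\frac\Delta{16}\cdot\frac{\#\{a\in\mathcal A:\sigma_a\ne\theta_a\}}N-2C_0\lambda\right).$$

*Step 4: testing.* If $\theta$ and $\theta'$ differ in one coordinate, then
$$\mathrm{KL}(P_\theta^{\otimes n}\|P_{\theta'}^{\otimes n})=\frac{nw}N\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac3{16},$$
so their total variation distance is below $1/2$. For uniformly random $\theta$, any rule thus gets each sign wrong with probability at least $1/4$. Choose $K$ so large that $\Delta\ge256C_0\lambda$. The average error is then at least
$$\frac{\gamma w\Delta}{128}\ge c\,k^{d/2-2}M\sqrt{w/n}\ge c\,\varepsilon(w)\ge c\rho.$$

Finally, let $L=\infty$. The variable $B$ can be realized as a step function of one standard Gaussian coordinate, and then so can every $G_\sigma$. Replacing the finitely many jumps by steep linear pieces gives ReLU networks with one hidden layer. By (3), this changes all the losses by a uniformly small amount, which we take to be below a quarter of the lower bound. ∎

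**Proof of Theorem 2.** Constants in this proof may depend on $p$. Put $V=G_0(X)$, and let $F(t)$ and $F_n(t)$ be the values of $T(tV,P_Y)$ and $T(tV,Q_n)$ at regularization $1$. By scaling,
$$W^2_{2,\lambda}(\lambda tV,P_Y)=d-\lambda\big(F(t)-\lambda dt^2\big),$$
and likewise for $Q_n$. Define $\Phi(\lambda)=\max_{t\ge0}\{F(t)-\lambda dt^2\}$, and define $\Phi_n$ from $F_n$ in the same way. Both are finite, since $F(t),F_n(t)\le2dt$. We first show that $\Phi_n(1)$ falls below $\Phi(1)$, and then convert this gap into generalization error.

The Gibbs variational principle gives
$$T(tV,\nu)\le\mathbb E\ln\int e^{2t\langle V,y\rangle}d\nu(y).$$
Equality holds for $\nu=P_Y$, because by rotation invariance the tilted kernel has the correct marginal. So $F(t)=\mathbb E\ln\beta(2t\|V\|)$, where $\beta$ is the moment generating function of one coordinate of $Y$.

We have $\ln\beta(a)\le a^2/2$, with asymptotic equality as $a\to0$. Hence $F(t)\le2dt^2$, and $F(t)/t^2\to2d$ as $t\to0$. It follows that $\Phi(1)>0$ and that $\Phi=0$ on $[2,\infty)$.

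Write $a=2t\|V\|$ and $q=\frac1{n\beta(a)}\sum_ie^{2t\langle V,y_i\rangle}$, where $y_1,\dots,y_n$ is the sample. Then $F_n(t)\le F(t)+\mathbb E\ln q$. Laplace's method gives $\beta(a)\asymp e^{a\sqrt d}(1+a)^{-(d-1)/2}$. Averaging over the direction of $V$, and using subadditivity of the square root, we get
$$\mathbb E[q\mid a]=1,\qquad \mathbb E[\sqrt q\mid a]\le\sqrt n\,\frac{\beta(a/2)}{\sqrt{\beta(a)}}\le C\sqrt n\,(1+a)^{-(d-1)/4}.$$
By Jensen's inequality, $\mathbb E[\ln q\mid a]$ is always at most $0$, and is at most $-1$ when $a\ge Cn^{2/(d-1)}$.

For $s\ge e$ we have $P(\|V\|\ge c_0s)\ge P(\|X\|^2\ge2p\ln s)\ge s^{-p}$. Fix $t_0$ by $dt_0^2=\Phi(1)/2$. Then $F_n(t)\le F(t)-cn^{-2p/(d-1)}$ for $t\ge t_0$, while $F_n(t)-dt^2\le\Phi(1)/2$ for $t\le t_0$. After decreasing $c$, this yields
$$\Phi_n(1)\le\Phi(1)-b,\qquad b=cn^{-2p/(d-1)}.$$

Let $\lambda t_\lambda G_0$ be the empirical solution at parameter $\lambda$, and put $z_\lambda=d\,t_\lambda^2$. Then $-z_\lambda$ is a subgradient of the convex, nonnegative function $\Phi_n$, so $\int_1^2z_\lambda\,d\lambda\le\Phi_n(1)$. For $h>0$ and $\lambda\ge1$,
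$$\mathcal E_{n,\lambda}\ge\Phi(\lambda)-F(t_\lambda)+\lambda z_\lambda\ge\Phi(\lambda)-\Phi(\lambda+h)-hz_\lambda.$$
The maximizer defining $\Phi(1)$ is at most $2$, so $\Phi(1+h)\ge\Phi(1)-4dh$. Integrating over $[1,2]$, we obtain
$$\int_1^2\mathcal E_{n,\lambda}\,d\lambda\ge\int_1^{1+h}\Phi(\lambda)\,d\lambda-h\Phi_n(1)\ge h(b-4dh).$$
Taking $h=b/(8d)$ completes the proof. ∎

## 4. Matching Upper Bound for the Empirical Solution

In this section, we show that the empirical solution attains the bound of Theorem 1 on every admissible problem.

**Theorem 3.** *For either loss, every $L\in[1,\infty]$ and every $L$-admissible problem,*
$$\mathbb E\,\mathcal E(G_n)\le C\rho(n,\lambda,L).$$

Theorems 1 and 3 identify the worst-case error, including its logarithmic factors. For $d=32$, the dimension used in the experiments of Reshetova et al. (2021), the power $L^{86}$ in (1) becomes $L^7$. At fixed $\lambda$, the error stops growing once $L$ reaches $n^{2/(d+4)}$, up to logarithms. The case $L=\infty$ gives a guarantee with no assumption on the latent distribution or on the regularity of the generators.

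Theorem 1 concerns rules that must return a member of $\mathcal G$, and it relies on generators whose rare, large outputs cannot be removed. Say that $\mathcal G$ is *closed under clipping* if, for each $G\in\mathcal G$ and $t\ge0$, it contains the composition of $G$ with the projection onto $\mathbb B_t$.

**Theorem 4.** *Let $\|Y\|_{\psi_2}\le1$, let $X$ be arbitrary, and let $\mathcal G$ be closed under clipping. Then the entropic W2GAN satisfies*
$$\mathbb E\,\mathcal E(G_n)\le C\min\{n^{-2/d},\lambda^{1-d/4}n^{-1/2}\}.$$

### 4.1 Proofs

Chaining over convex potentials follows Chizat et al. (2020) and Manole and Niles-Weed (2021). Decompositions into shells are used by Staudt and Hundrieser (2023) for a fixed pair of measures. The additional difficulty here is that the data region matched to a given shell depends on the generator, and hence on the sample.

Let $\mathcal N(\delta)$ denote a covering number in the supremum norm, and let $|K|$ denote volume. We use the following classical facts.

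**Proposition 2** (van der Vaart and Wellner, 1996, Section 2.7; Schneider, 2014).

1. *(Bronshtein.) Convex $1$-Lipschitz functions on $\mathbb B_1$ that are bounded by $1$ satisfy $\ln\mathcal N(\delta)\le C\delta^{-d/2}$.*
2. *(Kolmogorov–Tikhomirov.) Functions on $\mathbb B_1$ whose partial derivatives of order at most $2d$ are bounded by $1$ satisfy $\ln\mathcal N(\delta)\le C\delta^{-1/2}$.*
3. *(John.) Every symmetric convex body $K$ satisfies $\Lambda\mathbb B_1\subset K\subset\sqrt d\,\Lambda\mathbb B_1$ for some linear map $\Lambda$. In particular, its polar body satisfies $|K||K^\circ|\ge c$.*
4. *(Rogers–Shephard.) Every convex body satisfies $|K-K|\le4^d|K|$.*

For $M\ge\lambda$, put
$$\mathsf H_M(\delta)=\min\{(M/\delta)^{d/2},\ (M/\lambda)^{d/2}(\lambda/\delta)^{1/2}\}.$$
The first lemma bounds the entropy of a single layer. Its power of $\lambda$ corresponds to the rate of Leung et al. (2026). The proof adapts the Macbeath-region coverings of convex geometry (see Arya et al., 2017), with a volume estimate in the spirit of Carlier et al. (2022).

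**Lemma 2.** *Let $M=RR'\ge\lambda$. Consider the functions $y\mapsto\lambda\ln\int e^{2\langle z,y\rangle/\lambda}d\omega(z)$ on $\mathbb B_{R'}$, where $\omega$ ranges over probability measures on $\mathbb B_R$. They satisfy $\ln\mathcal N(\delta)\le C\mathsf H_M(\delta)$ for $0<\delta\le M$.*

**Proof.** For $\delta\ge\lambda$ this is Bronshtein's bound. For $\delta<\lambda$, rescale so that the functions are $f(y)=\ln\int e^{\langle z,y\rangle}d\omega(z)$, with both balls of radius $a=\sqrt{2M/\lambda}\ge1$. We must prove $\ln\mathcal N(\delta)\le Ca^d\delta^{-1/2}$ for $\delta\le1$.

Fix one such $f$. It is smooth, convex and $a$-Lipschitz on $\mathbb R^d$. Put $F=f+\|\cdot\|^2/2$ and
$$g_y(h)=F(y+h)-F(y)-\langle\nabla F(y),h\rangle,\qquad K_y=\{h:g_y(h)+g_y(-h)\le1\}.$$
The set $K_y\subset\mathbb B_1$ is a symmetric convex body, and $0\le g_y\le1$ on it. Denote its norm by $\|\cdot\|_y$.

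*Nearby bodies are comparable.* If $\|x-y\|_y\le1/2$ and $\|h\|_y\le1/2$, then
$$g_x(h)+g_x(-h)=g_y(x-y+h)+g_y(x-y-h)-2g_y(x-y)\le2.$$
By convexity $h/2\in K_x$, so $\|\cdot\|_x\le4\|\cdot\|_y$. Applying this in both directions gives
$$\tfrac14\|\cdot\|_y\le\|\cdot\|_x\le4\|\cdot\|_y\qquad\text{whenever }\|x-y\|_y\le\tfrac18.\tag{8}$$

*The bodies are large on average.* Consider the convex body
$$E_y=\{z:F(y+h)\ge F(y)+\langle z,h\rangle-1\text{ for all }h\}.$$
Suppose $g_y(h)>1/2$, and put $u=\nabla g_y(h)$ and $b=\langle u,h\rangle\geq g_y(h)$. Since $g_y\ge\max\{0,\langle u,\cdot\rangle-b\}$, the set $E_y$ contains both $\nabla F(y)$ and $\nabla F(y)+\min\{1,1/b\}u$. Their difference has inner product greater than $1/2$ with $h$.

It follows that $K_y\supset\frac12(E_y-E_y)^\circ$, so $|K_y||E_y|\ge c$ by Proposition 2. If $\|y\|\le2a$ and $z\in E_y$, then $\|z\|\le5a$, and $y$ lies within $\sqrt2$ of the minimizer of the strongly convex function $F-\langle z,\cdot\rangle$. Fubini's theorem now gives
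$$\int_{\mathbb B_{2a}}\frac{dy}{|K_y|}\le C\int_{\mathbb B_{2a}}|E_y|\,dy\le Ca^d.\tag{9}$$

*Covering the domain.* Let $t=1/(34\sqrt d)$, and take a maximal family of disjoint sets $y_i+tK_{y_i}$ with $y_i\in\mathbb B_a$. By (8), each contributes at least $c$ to the left side of (9), so there are at most $Ca^d$ of them. For $y\in\mathbb B_a$, the set $y+tK_y$ meets some $y_i+tK_{y_i}$. Using (8) twice gives $\|y-y_i\|_{y_i}\le17t$. Thus the sets $y_i+K_{y_i}/(2\sqrt d)$ cover $\mathbb B_a$.

*Covering the functions.* By Bronshtein's bound, the class has a $1$-net on $\mathbb B_{2a}$ consisting of at most $e^{Ca^d}$ of its members. Let $f$ be in this net, with the covering just constructed, and let $\tilde f$ be a member of the class within distance $1$ of $f$. Let $l_i$ be the tangent plane of $f$ at $y_i$, and let $\Lambda_i$ be John's map for $K_{y_i}$. The function
$$q(x)=\exp\big((\tilde f-l_i)(y_i+\Lambda_ix)\big)$$
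takes values in $[e^{-1},e^2]$ on $\mathbb B_1$. It is the Laplace transform of a positive, compactly supported measure, so it is entire and $|q(z)|\le q(\operatorname{Re}z)$.

By Cauchy's estimates, the derivatives of $\ln q$ up to order $2d$ are bounded by $C$ on $\mathbb B_{1/2}$. Each of the $Ca^d$ pieces therefore contributes at most $C\delta^{-1/2}$ to the entropy. ∎

Next we need a chaining bound for functions that are active on a set of mass about $w$, whose location is unknown. Let $s(t)=\lambda\ln(1+e^{t/\lambda})$.

**Lemma 3.** *Let $1/(16n)\le w\le1$, $M=M(w)$ and $\delta=\varepsilon(w)/w$. Let $\mathcal U$ be a class of measurable functions on a Borel set $E$, with $|u|\le C_1M$ and $\ln\mathcal N(t)\le C_1\mathsf H_M(t)$ for $t\le M$, where $C_1\geq1$. Let $\varphi$ be either $s$ or the identity, and let $Q_n$ be the empirical measure of a distribution $P$.*

*There is a random variable $\Xi\ge0$, with $\mathbb E\,\Xi\le C\varepsilon(w)$ and $C=C(d,C_1)$, with the following property. For both orderings $(\nu,\nu')$ of $(P,Q_n)$, and every $u\in\mathcal U$ with $\nu(\varphi'(u)1_E)\le C_1w$,*
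$$\nu'\big(\varphi(u-\delta)1_E\big)\le\nu\big(\varphi(u)1_E\big)+\Xi.$$

**Proof.** We approximate from below. Put $t_i=2^{1-i}C_1M$. Assign to each $u$ functions $u_i$ with $u_i\le u\le u_i+t_i$, where $u_0=-C_1M$ and $u_i$ ranges over at most $e^{C\mathsf H_M(t_i)}$ functions. Stop at the first index $i^*$ with $t_{i^*}\le\delta$. Since $\varphi(u-\delta)\le\varphi(u_{i^*})\le\varphi(u)$, it suffices to bound $|(Q_n-P)(\varphi(u_{i^*})1_E)|$.

Write this function as $\sum_{i\le i^*}g_i$, where $g_0=\varphi(u_0)1_E$ and $g_i=(\varphi(u_i)-\varphi(u_{i-1}))1_E$. Because $\varphi'$ is nondecreasing and takes values in $[0,1]$,
$$|g_i|\le2t_i\,\varphi'(u)1_E\le2t_i.$$
For $i=0$ and $\varphi=s$, this uses $s(t)\le2\lambda s'(t)$ for $t\le0$.

Let $\mathcal H_i$ be the finite class of positive and negative parts of the functions $g_i/(2t_i)$. For a $[0,1]$-valued $h$, Bernstein's inequality gives $|\sqrt{Q_nh}-\sqrt{Ph}|\le2\sqrt{z/n}$ with probability at least $1-2e^{-z}$. By a union bound, $\xi_i=\max_{h\in\mathcal H_i}|\sqrt{Q_nh}-\sqrt{Ph}|$ satisfies $\mathbb E\xi_i^2\le C\mathsf H_M(t_i)/n$.

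For either choice of $\nu$, we have $|(Q_n-P)h|\le2\xi_i\sqrt{\nu h}+\xi_i^2$. The hypothesis on $u$ gives $\nu h\le C_1w$ along its chain. We may thus take $\Xi=C\sum_{i\le i^*}t_i(\sqrt w\,\xi_i+\xi_i^2)$, and
$$\mathbb E\,\Xi\le Cw\sum_{i\le i^*}t_i\left(\sqrt{\frac{\mathsf H_M(t_i)}{nw}}+\frac{\mathsf H_M(t_i)}{nw}\right).$$
Since $d>4$, the terms grow geometrically as $t_i$ decreases to $\lambda$, and decay geometrically afterwards. If $x(w)\le1$, the sum is at most $C\lambda\sqrt{x(w)}=C\delta$. If $x(w)>1$, then $\delta\ge\lambda$, $\mathsf H_M(\delta)=nw$ and $t_{i^*}\ge\delta/2$, so the sum is again at most $C\delta$. ∎

We now combine the layers. Let $\Gamma$ be the event $Q_n(e^{\|y\|^2/2})\le2$. If $\|Y\|_{\psi_2}\le1$, Chebyshev's inequality gives $P(\Gamma^c)\le C/n$. On $\Gamma$, both $\nu=P_Y$ and $\nu=Q_n$ satisfy, for all $t\geq0$,
$$\nu(\|y\|>t)\le2e^{-t^2/2},\qquad \nu\big((\|y\|-t)_+^2\big)\le4e^{-t^2/2}.\tag{10}$$

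**Proposition 3.** *Let $\|Y\|_{\psi_2}\le1$ and $A\ge1$. Let $\mathcal M$ be the set of all laws with $\|Z\|_{L^2}\le A$ and $\|Z\|_{\psi_2}\le AL$. There is a random variable $\Xi\geq0$, with $\mathbb E\,\Xi\le C_{d,A}\,\rho(n,\lambda,L)$, such that on $\Gamma$,*
$$\sup_{\mu\in\mathcal M}|T(\mu,Q_n)-T(\mu,P_Y)|\le\Xi.$$

**Proof.** Constants may depend on $A$, and we work on $\Gamma$. Put $w_j=2^{-j-4}$, and let $J\geq0$ be the first index with $w_J\le1/n$. Let
$$R_j=AR_Z(w_j),\qquad M_j=M(w_j),\qquad \delta_j=\varepsilon(w_j)/w_j,$$
and let $B_j$ be the centered ball of radius $\sqrt2R_Y(w_j)$. Both data measures give mass at most $w_j$ to $B_j^c$. Every law in $\mathcal M$ satisfies $P(\|Z\|>AR_Z(w))\le w$ for all $w$.

*Step 1: truncation.* Project the data onto $B_J$. By (3) and (10), this changes $T$ by at most $Cn^{-1/2}$. Then project $Z$ onto $\mathbb B_{R_J}$. We have
$$\mathbb E(\|Z\|-R_J)_+\le A\int_0^{w_J}R_Z(w)\,dw\le2w_JR_J,$$
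so by (3) the second change is at most $Cw_JM_J\le C\varepsilon(w_J)$. Both changes are $O(\rho)$ by Lemma 1, and we work with the projected variables from now on.

Fix $\mu\in\mathcal M$ and an ordering $(\nu,\nu')$ of the two data measures. Let $\phi$ be optimal for $(\mu,\nu)$, with optimal coupling $\pi$, and put $\psi=\phi^\lambda$.

*Step 2: splitting the discriminator.* Attach to $Z$ the label $\kappa=\max\{\kappa_1,\kappa_2\}$. Here $\kappa_1=\min\{j:\|Z\|\le R_j\}$, and $\kappa_2\in\{0,\dots,J\}$ is independent of everything else, with $P(\kappa_2=j)=w_j$ for $j\ge1$. Then $P(\kappa\ge j)\le4w_j$ for $j\ge1$. Define
$$f_j(y)=\lambda\ln\mathbb E\big[e^{(2\langle Z,y\rangle-\phi(Z))/\lambda}1_{\{\kappa=j\}}\big],\qquad F_j=\lambda\ln\sum_{i\le j}e^{f_i/\lambda},$$
and put $u_j=f_j-F_{j-1}$ for $j\ge1$. Thus $F_J=\psi$ and $F_j=F_{j-1}+s(u_j)$.

Since $\pi(\kappa=j\mid y)=e^{(f_j(y)-\psi(y))/\lambda}$, we have
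$$s'(u_j(y))=\pi(\kappa=j\mid\kappa\le j,y)\le\pi(\kappa\ge j\mid y),\qquad\text{so}\quad\nu\big(s'(u_j)\big)\le4w_j.\tag{11}$$
The extra variable $\kappa_2$ ensures that $P(\kappa=j\mid Z)\ge w_jP(\kappa<j\mid Z)$. Hence $u_j\ge\lambda\ln w_j\ge-M_j$ everywhere.

Since $P(\kappa\ge1)\le1/8$ and $\nu(B_0)\ge15/16$, some $y_0\in B_0$ has $\pi(\kappa=0\mid y_0)\ge1/2$. Add a constant to $\phi$ so that $\psi(y_0)=0$. Then $F_j(y_0)\in[-\lambda\ln2,0]$ and $f_j(y_0)\in[-2M_j,0]$.

Both $f_j$ and $F_j$ are $2R_j$-Lipschitz. Each is therefore a function from Lemma 2, with $R=R_j$, plus a constant of size at most $CM_j$. Consequently, on $B_j$, the functions $F_j$ and $u_j$ lie in a class that satisfies the hypotheses of Lemma 3 with $w=w_j$. This class depends on neither $\mu$ nor the sample.

Let $E_j=B_j\setminus B_{j-1}$, with $E_0=B_0$. Both data measures give $E_j$ mass at most $16w_j$. Apply Lemma 3 with the identity on $E_j$ and, using (11), with $s$ on $B_{j-1}$. This gives
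$$\begin{aligned}\nu'(F_j1_{E_j})&\le\nu(F_j1_{E_j})+16\varepsilon(w_j)+\Xi_j,\\ \nu'\big(s(u_j-\delta_j)1_{B_{j-1}}\big)&\le\nu\big(s(u_j)1_{B_{j-1}}\big)+\Xi_j,\end{aligned}\tag{12}$$
where $\Xi_j$ does not depend on $\mu$ and $\mathbb E\,\Xi_j\le C\varepsilon(w_j)$.

*Step 3: a discriminator for $\nu'$.* We pay for the shifts $\delta_j$ on the generator side, where the layer masses are known. Put $t_j=\delta_0+\dots+\delta_j$ and $\tilde\phi(z)=\phi(z)+\mathbb E[t_\kappa\mid Z=z]$. Then
$$\mu\tilde\phi-\mu\phi=\sum_j\delta_jP(\kappa\ge j)\le16\sum_j\varepsilon(w_j).$$

Let $\tilde F_j=\lambda\ln\sum_{i\le j}e^{(f_i-t_i)/\lambda}$. Jensen's inequality gives $\tilde\phi^\lambda\le\tilde F_J$. Since $F_j-t_j\le\tilde F_j\le F_j$,
$$\tilde F_j-\tilde F_{j-1}=s(f_j-t_j-\tilde F_{j-1})\le s(u_j-\delta_j).$$
On each shell $E_l$ we therefore have
$$\tilde\phi^\lambda\le F_l+\sum_{j>l}s(u_j-\delta_j),\qquad \psi=F_l+\sum_{j>l}s(u_j).$$
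Integrate the first relation against $\nu'$ and the second against $\nu$. Proposition 1 and (12) yield
$$T(\mu,\nu')\le\mu\tilde\phi+\nu'\tilde\phi^\lambda\le T(\mu,\nu)+\sum_{j\le J}\big(32\varepsilon(w_j)+2\Xi_j\big).$$
This holds for both orderings, and Lemma 1 finishes the proof. ∎

**Proof of Theorem 3.** We first check that, for both losses,
$$\tfrac34\mathbb E\|Z\|^2-d\le\Omega(Z)\le\mathbb E\|Z\|^2.\tag{13}$$
Only the lower bound for the Sinkhorn divergence needs an argument. Let $N$ be an independent standard Gaussian vector, and let $Z'$ be a conditionally independent copy of $Z$ given $Z+N$. Then $\mathbb E\|Z-Z'\|^2\le2d$ and $I(Z;Z')\le I(Z;Z+N)\le\mathbb E\|Z\|^2/2$. So $W^2_{2,\lambda}(Z,Z)\le2d+\mathbb E\|Z\|^2/2$, which gives (13).

Since $0\in\mathcal G$, a minimizer $Z=G(X)$ against a data measure $\nu$ satisfies $\Omega(Z)\le T(Z,\nu)$. By (13),
$$\mathbb E\|Z\|^2\le C\big(1+\nu(\|y\|^2)\big).\tag{14}$$
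For finite $L$ we also have $\|G(X)\|\le\|\mathbb EG(X)\|+L(\|X\|+\mathbb E\|X\|)$. On $\Gamma$, the laws of $G^*(X)$ and $G_n(X)$ thus belong to $\mathcal M$, for some $A$ depending only on $d$. By (2) and the optimality of $G_n$,
$$\mathcal E(G_n)\le2\sup_{\mu\in\mathcal M}|T(\mu,Q_n)-T(\mu,P_Y)|\le2\Xi\qquad\text{on }\Gamma.$$

On $\Gamma^c$, (13) and (14) give $\mathcal E(G_n)\le C(1+Q_n(\|y\|^2))$. By Cauchy–Schwarz, this event contributes at most $CP(\Gamma^c)^{1/2}\le Cn^{-1/2}\le C\rho$ to the expectation. ∎

**Proof of Theorem 4.** Let $Z=G(X)$ be a minimizer against a measure $\nu$ that satisfies (10), and couple it optimally with $Y\sim\nu$. Let $Z_t$ be the projection of $Z$ onto $\mathbb B_t$. Since $I(Z_t;Y)\le I(Z;Y)$, optimality implies $\mathbb E\|Z-Y\|^2\le\mathbb E\|Z_t-Y\|^2$.

With $U=(\|Z\|-t)_+$, expanding the squares gives $\mathbb E[U^2+2tU]\le2\mathbb E[U\|Y\|]$. By Cauchy–Schwarz,
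$$\mathbb EU^2\le4\,\mathbb E(\|Y\|-t)_+^2\le16e^{-t^2/2}.$$
Thus $P(\|Z\|>t+1)\le16e^{-t^2/2}$ for all $t\geq0$, and $\|Z\|_{\psi_2}\le C$. On $\Gamma$, both solutions therefore lie in $\mathcal M$ with $L=1$. Clipping at $t=0$ shows that $0\in\mathcal G$, so the rest of the proof of Theorem 3 applies and gives the bound $C\rho(n,\lambda,1)$. ∎

## 5. Conclusion

We determined the worst-case generalization error of entropic and Sinkhorn W2GANs over star-shaped sets of generators. In the worst case, regularization alone improves the exponent from $2/d$ only to $4/(d+4)$. The parametric rate also requires control of the generator's rare, large outputs, which a Lipschitz bound provides and which, for the entropic loss, clipping provides as well. Our lower bound for finite $L$ uses latent dimension $r=d$. We leave open the sharp dependence on $L$ when $r<d$, and the dependence of the constants on $d$.
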